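# Un-smoothing: faster empirical risk minimization with sparse data and black-box multivariate losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a faster algorithm for minimizing a strongly convex sum of $n$ smooth convex losses, each depending on a few linear forms in $d$ variables. Let $\mathcal T$ be the number of nonzeros in the data plus $d$ times its nuclear norm, scaled by the strong convexity. For least squares, about $\mathcal T$ time is known to suffice. We solve the general problem to high accuracy in time $\tilde O(\mathcal T+\sqrt{nd\,\mathcal T})$.

The losses may be multivariate and are accessed only through values and gradients. On tall data with $s$ nonzeros per example, the cost is that of $\sqrt{d/s}$ passes, which is polynomially less than $nd$ when the data are sparse. The algorithm regularizes and smooths the problem, then undoes both changes gradually.

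## 1 Introduction

Fitting a linear model to data leads to the *empirical risk minimization* (ERM) problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^n\phi_i(A_ix)+r(x).\tag{1}$$

Here $A_i\in\mathbb R^{k\times d}$, each loss $\phi_i:\mathbb R^k\to\mathbb R$ is convex and $L_i$-smooth, $r$ is a regularizer or constraint, and $F$ is $\mu$-strongly convex. The case $k=1$ includes least-squares and logistic regression. Larger $k$ arises in multiclass and multi-output prediction.

Frostig, Ge, Kakade and Sidford [FGKS15] solved the case $k=1$ in time $\tilde O(nd\sqrt\kappa)$, where $\kappa=\lceil\max_iL_i\|A_i\|^2/\mu\rceil$. This is the cost of $\sqrt\kappa$ passes over the data. For least squares, later work moved the condition number into an additive term. For other losses, the main ways of avoiding $\sqrt\kappa$ passes are:

1. Sampling methods, which require the losses to be nearly quadratic.
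2. Interior point methods, which require explicit barriers. They pay either $\sqrt d$ passes or the dense size $nd$, however sparse the data.
3. Cutting plane methods, which accept any loss but make $d$ passes.

We handle arbitrary smooth losses and go below both interior point costs on tall sparse data. Let $A$ stack the $A_i$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\sum_iL_iA_i^\top A_i$, and define

$$\mathcal N=1+\sum_{j}\min\Big\{\frac{\lambda_j}\mu,\sqrt{\frac{\lambda_j}\mu}\Big\},\qquad \mathcal T=\operatorname{nnz}(A)+d\,\mathcal N .$$

**Theorem 1.1 (Un-smoothing).** *Under Assumptions 1.2 and 1.3, given $x_0\in\operatorname{dom}r$ and $\epsilon\in(0,\frac12]$, we can compute $x$ with $\mathbb EF(x)-F^{\rm opt}\le\epsilon\,(F(x_0)-F^{\rm opt})$ in time*

$$\tilde O\Big(\big(\mathcal T+\sqrt{nd\,\mathcal T}\,\big)\log\frac1\epsilon\Big),$$

*where $\tilde O$ hides a polynomial in $k$ and $\log(nd\mathcal N)$.*

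For $k=1$ we have $\mathcal N\le1+\sqrt{\min\{n,d\}\,n\kappa}$, so the bound is never worse than $\tilde O(nd\sqrt\kappa)$. If $\operatorname{nnz}(A)=ns$ and $\kappa\le ns^2/d^3$, it is $\tilde O(n\sqrt{sd})$.

### 1.1 Formal setup

**Assumption 1.2 (Regularity).** Each $\phi_i$ is convex and $L_i$-smooth, $r$ is closed and convex, and $F$ is $\mu$-strongly convex. The algorithm knows $\mu$, the $L_i$, and $\mathcal N$. Any upper bound may be used in place of $\mathcal N$.

**Assumption 1.3 (Computational model).** Real arithmetic has unit cost. The matrix $A$ is given in sparse form, with $\operatorname{nnz}(A)\ge n$. Values and gradients of $\phi_i$ take time $\operatorname{poly}(k)$. Values and proximal steps of $r$ take time $\tilde O(d)$.

**Notation.** Rescaling $A_i$, we take $L_i=1$. Set $L=2\|A\|_F^2+\mu$. The letter $C$ denotes an absolute constant that may change between lines. For $H\succeq0$ and $\Lambda>0$ let

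$$N_\Lambda(H)=\operatorname{tr}\varphi(H/\Lambda),\qquad \varphi(t)=\min\{t,\sqrt t\},\qquad N_\Lambda=N_\Lambda(A^\top A).$$

Since $\varphi$ is concave and increasing, so is $H\mapsto N_\Lambda(H)$. Elementary inequalities for $\varphi$ give, for $a\ge1$ and $\Lambda\ge\mu$,

$$\operatorname{tr}H(H+\Lambda I)^{-1}\le N_\Lambda(H),\quad N_\Lambda(aH)\le aN_\Lambda(H),\quad N_\Lambda\le\sqrt{\mu/\Lambda}\,\mathcal N,\quad \|A\|_F\le\sqrt\mu\,\mathcal N.\tag{2}$$

**Failure events.** "With high probability" means with failure probability an arbitrarily small inverse polynomial in $ndkL/\mu$. We analyze an *ideal execution*, in which samplers have exactly their stated distributions and any failed high-probability subroutine has its output corrected at no charge. The final algorithm is cut off after polynomially many operations per round. A round can therefore be coupled with the ideal execution except with probability $1/10$.

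### 1.2 Running times and related work

| Algorithm | Running time | Problem |
|---|---|---|
| APPA, Catalyst, Katyusha | $nd\sqrt\kappa$, or $ns\sqrt\kappa$ with sparse updates | smooth losses |
| Leverage sampling | $ns+s\sqrt{nd\kappa}$ | nearly quadratic losses |
| Recursive preconditioning | $\mathcal T$ or better | least squares |
| Inverse maintenance | $\sqrt d\,(ns+d^2)$ | linear programs |
| Robust interior point | $nd+d^{2.5}$ | linear programs |
| Adaptive sparsification | $nd+d^6\sqrt n$ | losses with barrier oracles |
| **This work** | $\mathcal T+\sqrt{nd\,\mathcal T}$ | smooth black-box losses |

*Table 1: Running times for constant $k$ and at most $s$ nonzeros per example, omitting logarithms.*

For example, take $n=d^3$, $s=\sqrt d$ and $\kappa=d$. The first row and all three interior point rows are at least $d^4$. Our bound is $d^{3.75}$.

**Empirical risk minimization.** The first row refers to [FGKS15, LMH15, All17]. The matching oracle lower bound of [WS16] uses dimension much larger than $n$, so it does not conflict with our result. Agarwal et al. [AKK+20] obtained the second row when the losses have curvature bounded above and below, and left broader classes of losses open. Dong et al. [DJL+22] minimize sums of low-dimensional functions with nearly linearly many oracle calls, but their subject is oracle complexity rather than running time.

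**Linear least-squares regression.** The third row is due to Dereziński and Sidford [DS25]. For this special case they obtain a finer dependence on the spectrum than $d\mathcal N$.

**Interior point methods.** The next three rows are from [LS15], [BLL+21] and [LPT+25]. Unlike ours, these bounds depend only logarithmically on conditioning. From this literature we take the idea of using sketches to find the few examples whose local geometry has changed.

**Additional related work.** Our smoothing is the log-Laplace transform behind the entropic barrier [BE15]. Lemma 4.2 parallels the classical estimate for one update of the logarithmic barrier [BV04, §11.5]. The inner method draws on nested variance reduction [ZXG18], randomly timed snapshots [KHR20], gradient extrapolation [LZ18], and multiple momentum buffers [LSZG19]. Leverage scores are computed by the techniques of [SS08, LMP13, KLM+14].

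### 1.3 Main results

Theorem 1.1 combines three components.

- Section 2 gives an accelerated method whose trajectory is stable at every time scale. The Bregman divergences between its snapshots sum to roughly the initial error. It tolerates noise that is small relative to those divergences.
- Section 3 smooths the losses at a temperature $\nu$ and implements the gradient estimates. Reducing an error of $\Delta\nu$ by a constant factor, down to a floor of $\tilde O(\mathcal N\nu)$, then takes time $\tilde O(\mathcal T+d\Delta)$. This bound has no $nd$ term.
- Section 4 changes the regularization and the temperature by factors $1\pm\delta$. Each change adds only $\tilde O(n\delta^2)$ to $\Delta$, for a total time of $\tilde O(\mathcal T/\delta+nd\delta)$.

The theorem also applies to non-smooth losses, such as those of support vector machines.

**Corollary 1.4.** *Let $\phi_i$ be convex and 1-Lipschitz, with values and proximal steps computable in time $\operatorname{poly}(k)$, and let $\|A_i\|_F\le1$. Then $\frac1n\sum_i\phi_i(A_ix)$ can be minimized over the unit ball to expected error $\epsilon$ in the time of Theorem 1.1, with $\mathcal T=\operatorname{nnz}(A)+O(d^{3/2}/\epsilon)$.*

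*Proof.* Replace each loss by its $(2/\epsilon)$-smooth Moreau envelope. Let $r$ be the indicator of the ball plus $\frac\epsilon4\|x\|^2$. Each change moves the objective by at most $\epsilon/4$. The error at $0$ is at most $1$, and $\mathcal N\le1+2\sqrt d/\epsilon$. ∎

### 1.4 Paper organization

Sections 2–4 each state an algorithm and then analyze it. Section 5 discusses limitations. Appendix A lists the published facts we use, and Appendix B builds the sampling data structure.

## 2 Multilevel momentum

In this section $f$ is any $\mu$-strongly convex, $L$-smooth function, and $\Phi=f+r$ has minimizer $x^*$. Write

$$D(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$

Let $K$ be the least integer with $m:=4^K\mu\ge16L$. By (2), $2^K=O(\mathcal N)$. For large integer constants $C_0,C_1$, set

$$\gamma=2^{-K},\qquad \Lambda_\ell=4^{-\ell}m,\qquad T=C_0K2^K,\qquad c=C_1K .$$

### 2.1 Approximate gradient oracles

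**Definition 2.1.** A random vector $\zeta$ is *$\Lambda$-absorbable at $\bar x$* if $\zeta=\zeta'+\zeta''$, both parts have mean zero, and

$$\mathbb E\sup_z\big\{c|\langle\zeta',z-\bar x\rangle|-D(z,\bar x)\big\}+\frac{c^2}\Lambda\,\mathbb E\|\zeta''\|^2\le1+2N_\Lambda .$$

**Definition 2.2.** A *gradient oracle* supports two calls. Each also creates a *record* of the point $x$.

- $\mathrm{Root}(x,\Lambda)$ returns $\nabla f(x)$ plus an error that is $\Lambda$-absorbable at $x$.
- $\mathrm{Diff}(x',x,\Lambda)$ takes a record of $x'$. It returns $\nabla f(x)-\nabla f(x')$ plus two errors, $\Lambda$-absorbable at $x$ and at $x'$ respectively.

These guarantees hold conditionally on the past, provided the input record is at most $K$ Diff calls away from a Root call.

### 2.2 Algorithm

> **Algorithm 1: Multilevel momentum**
>
> Input $x_0$. Set $v_0=b_1=\dots=b_K=0$. Leave $h_1,\dots,h_K$ undefined.
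>
> For $t=0,\dots,T-1$:
> 1. Draw an independent *level* $J_t\in\{0,\dots,K\}$ with $\Pr[J_t\ge\ell]=2^{-\ell}$.
> 2. The *parent* of $t$ is the latest $s<t$ with $J_s>J_t$. If it exists, set $\hat g_t=\hat g_s+\mathrm{Diff}(x_s,x_t,\Lambda_{J_t})$. Otherwise set $\hat g_t=\mathrm{Root}(x_t,\Lambda_{J_t})$. Keep this record of $x_t$.
> 3. Set $\hat e_t=\mathrm{Diff}(x_{t-1},x_t,\Lambda_0)$, with $\hat e_0=0$.
> 4. Let $\bar v_t$ be the average of $v_t,b_1,\dots,b_{J_t}$. For $1\le\ell\le J_t$ set $b_\ell\leftarrow\bar v_t$ and $h_\ell\leftarrow\hat g_t$.
> 5. Set $\hat u_t=\hat g_t+4\hat e_t+\frac1{2K}\sum_{\ell:\,h_\ell\text{ defined}}(\hat g_t-h_\ell)$.
> 6. Let $x_{t+1}$ minimize $r(x)+\langle\hat u_t,x\rangle+\frac m2\|x-x_t-\bar v_t\|^2+\frac{\gamma m}2\|x-x_t\|^2$. Set $v_{t+1}=x_{t+1}-x_t$.
>
> Output $\bar x=\frac1T\sum_{t=1}^Tx_t$.

Levels strictly increase along a chain of parents, so the records meet the condition in Definition 2.2.

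**Theorem 2.3 (Convergence and stability).** *Let $G=\Phi(x_0)-\Phi^{\rm opt}$. Algorithm 1 satisfies*

$$\mathbb E\Phi(\bar x)-\Phi^{\rm opt}\le G/4+O(K^2\mathcal N).$$

*Moreover, in expectation:*

- *it makes $O(K)$ Root calls;*
- *the sum of $1+N_\Lambda$ over all calls is $O(K^2\mathcal N)$;*
- *the sum of $D(x,x')$ over all Diff calls is $O(KG+K^3\mathcal N)$.*

### 2.3 Analysis

Lemma 2.4 bounds the effect of the errors by the movement of the iterates. Lemma 2.5 bounds that movement. In this subsection $C$ does not depend on $C_0$ or $C_1$.

Let $g_t=\nabla f(x_t)$, and let $u_t$ be $\hat u_t$ with all estimates replaced by exact values. For $0\le\ell\le K$, let $s_\ell(t)$ be the latest $s<t$ with $J_s\ge\ell$. Define

$$D_{\ell,t}=D(x_t,x_{s_\ell(t)}),\qquad V_{\ell,t}=m\|v_t-\bar v_{s_\ell(t)}\|^2,$$

with both equal to zero if $s_\ell(t)$ does not exist. Like $x_t$, these are independent of $J_t,J_{t+1},\dots$. For a horizon $1\le U\le T$, put

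$$\mathcal D_\ell=\sum_{t\le U}\mathbf 1[J_t\ge\ell\text{ or }t=U]\,D_{\ell,t},\qquad \mathcal D=\sum_{\ell=0}^K\mathcal D_\ell,\qquad \mathcal V=\sum_{\ell=0}^K\sum_{t\le U}2^{-\ell}V_{\ell,t}.$$

**Lifetimes of errors.** An error made in Step 2 at time $s$ has level $\ell=J_s$. Call it *alive* during $[s,e)$, where $e$ is the next time with level at least $\ell$.

The errors alive at time $t$ are exactly those made along the chain of parents starting at $t$, so they sum to $\hat g_t-g_t$. Each $h_j$ was set at a time on this chain, and the error in $\hat g_t-h_j$ consists of the live errors of level below $j$. Hence an error of level $\ell$ enters $\hat u_t-u_t$ only while alive, with coefficient

$$1+\tfrac1{2K}\,\#\{j>\ell: h_j\text{ is defined}\}\le\tfrac32 .$$

This coefficient is constant over the error's life.

An error made in Step 3 is assigned level $0$. It lives for one step and has coefficient $4$. By smoothness, the supremum in Definition 2.1 is at least $c^2\|\zeta'\|^2/(2L)$. So for these errors we may take $\zeta'=0$, at the price of doubling the bound in that definition. The same observation shows that all errors have bounded second moments. Each step is a Lipschitz map, so the iterates have finite second moments too.

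Let $\mathcal B$ be the expected sum of $2(1+2N_\Lambda)$ over all errors. By (2), $N_{\Lambda_\ell}\le2^{\ell-K}\mathcal N$, and therefore

$$\mathcal B\le CT(1+K2^{-K}\mathcal N)=O(K^2\mathcal N).\tag{3}$$

**Lemma 2.4 (Work done by the errors).** *Give each error $\zeta$, with lifetime $[s,e)$, a coefficient $a_\zeta\in[-4,4]$ that depends only on the sequence of levels. Then*

$$\mathbb E\sum_{\zeta:\,s<U}a_\zeta\langle\zeta,x_{e\wedge U}-x_s\rangle\le\frac Cc\big(\mathbb E[\mathcal D+\mathcal V]+\mathcal B\big).$$

*Proof.* Fix an error of level $\ell$, absorbable at $\bar x$. Both of its parts have mean zero given the past and all the levels.

In the term for $\zeta'$ we may therefore replace $x_s$ by $\bar x$. By Definition 2.1, this term is at most $4/c$ times the sum of $D(x_{e\wedge U},\bar x)$ and a quantity counted in $\mathcal B$. There are two cases.

- If $\bar x=x_s$, the divergence is $D_{\ell,e\wedge U}$, which is a term of $\mathcal D$.
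- If $\bar x$ is the parent's point, it is $D_{\ell+1,e\wedge U}$. These terms total at most $\sum_{\ell<K}\sum_{t\le U}\mathbf 1[J_t\ge\ell\text{ or }t=U]D_{\ell+1,t}$. This has expectation at most $2\,\mathbb E\mathcal D$, because $\Pr[J_t\ge\ell]=2\Pr[J_t\ge\ell+1]$.

In the term for $\zeta''$ we may subtract $((e\wedge U)-s)\bar v_s$ from the displacement. What remains is bounded by

$$\sum_{s<t\le e\wedge U}|\langle\zeta'',v_t-\bar v_s\rangle|\le\frac1c\sum_{s<t\le e\wedge U}\Big(2^{-\ell}V_{\ell,t}+\frac{c^22^\ell}m\|\zeta''\|^2\Big).$$

The lifetime has mean at most $2^\ell$ and is independent of $\zeta''$, and $4^\ell/m=1/\Lambda_\ell$. So the second summand is counted in $\mathcal B$. Each pair $(\ell,t)$ is used by at most four errors. ∎

**Lemma 2.5 (Energy).** *Let $\bar G=G+\mathcal B$. Let $\mathcal E_t=\frac m2(\|v_t\|^2+\sum_\ell\|b_\ell\|^2)$, evaluated at the start of iteration $t$. For every horizon $U$,*

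$$\mathbb E\Big[\mathcal E_U+\mathcal V+\frac{\mathcal D}K+\gamma m\sum_{t\le U}\|v_t\|^2\Big]\le C\bar G .$$

*Proof.* By Step 6, for some $\rho_{t+1}\in\partial r(x_{t+1})$,

$$m(v_{t+1}-\bar v_t)+\gamma mv_{t+1}+\hat u_t+\rho_{t+1}=0.\tag{4}$$

Replacing $v_t,b_1,\dots,b_{J_t}$ by their average lowers the energy by

$$W_t=\frac m2\Big(\|v_t-\bar v_t\|^2+\sum_{1\le\ell\le J_t}\|b_\ell-\bar v_t\|^2\Big).$$

Put $Q=\mathcal E_U+\sum_{t<U}(W_t+\frac12V_{0,t+1})$. Taking the inner product of (4) with $v_{t+1}$ and summing gives

$$Q+\gamma m\sum_{t\le U}\|v_t\|^2+\sum_{t<U}\langle\hat u_t+\rho_{t+1},v_{t+1}\rangle=0.\tag{5}$$

Before averaging, $b_\ell=\bar v_{s_\ell(t)}$ whenever $s_\ell(t)$ exists. Thus for $\ell\ge1$ we have $W_t\ge\frac14V_{\ell,t}$ on the event $J_t=\ell$, and also $V_{\ell,U}\le4\mathcal E_U$. In addition, $m\|v_{t+1}-v_t\|^2\le2V_{0,t+1}+4W_t$. Consequently

$$\mathbb E\mathcal V\le8\,\mathbb EQ,\qquad m\|v_U\|^2+m\sum_{t<U}\|v_{t+1}-v_t\|^2\le4Q.\tag{6}$$

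We now lower bound the exact part of the last sum in (5). By convexity of $r$,

$$\langle g_t+\rho_{t+1},v_{t+1}\rangle\ge\Phi(x_{t+1})-\Phi(x_t)-D_{0,t+1}.$$

For the snapshot terms we use the identity

$$\langle g_t-g_s,x_{t+1}-z\rangle=D(x_{t+1},x_s)-D_{0,t+1}+D(z,x_t)-D(z,x_s).\tag{7}$$

With $z=x_t$ it telescopes between consecutive resets of $h_\ell$. So level $\ell\ge1$ contributes at least $\frac1{2K}(\mathcal D_\ell-\mathcal D_0)$.

For the extrapolation term, co-coercivity gives $\|g_t-g_{t-1}\|^2\le L\langle g_t-g_{t-1},v_t\rangle$. By Young's inequality,

$$4\langle g_t-g_{t-1},v_{t+1}\rangle\ge2D_{0,t}-2L\|v_{t+1}-v_t\|^2 .$$

Also $2D_{0,U}\le L\|v_U\|^2$. By (6) and $m\ge16L$, extrapolation contributes at least $2\mathcal D_0-Q/2$.

Substituting these three bounds in (5) yields

$$\frac Q2+\frac{\mathcal D}{2K}+\gamma m\sum_{t\le U}\|v_t\|^2\le G-\sum_{t<U}\langle\hat u_t-u_t,v_{t+1}\rangle .$$

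The last term has the form treated in Lemma 2.4. For large $C_1$, the resulting multiples of $\mathbb E\mathcal D$ and of $\mathbb E\mathcal V\le8\,\mathbb EQ$ are absorbed by the left side. ∎

*Proof of Theorem 2.3.* Let $P_t=v_t+\sum_\ell b_\ell$ at the start of iteration $t$. Averaging preserves this sum, so $P_{t+1}-P_t=v_{t+1}-\bar v_t$. We have

$$\sum_{t<T}\langle P_{t+1}-P_t,x_{t+1}-x^*\rangle=\langle P_T,x_T-x^*\rangle-\sum_{t<T}\langle P_t,v_{t+1}\rangle,$$

$$\sum_{t<T}\langle v_{t+1},x_{t+1}-x^*\rangle\ge\tfrac12\|x_T-x^*\|^2-\tfrac12\|x_0-x^*\|^2 .$$

Taking the inner product of (4) with $x_{t+1}-x^*$ therefore gives

$$\sum_{t<T}\langle\hat u_t+\rho_{t+1},x_{t+1}-x^*\rangle\le\frac m{2\gamma}\|P_T\|^2+\frac{\gamma m}2\|x_0-x^*\|^2+m\sum_{t<T}\langle P_t,v_{t+1}\rangle.\tag{8}$$

Here $m\|P_t\|^2\le2(K+1)\mathcal E_t$ and $\frac{\gamma m}2\|x_0-x^*\|^2\le2^KG$. By Lemma 2.5 and Cauchy–Schwarz, the right side has expectation at most

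$$C\bar G\big(K2^K+\sqrt{KT2^K}\big)\le C\bar GT/\sqrt{C_0}.$$

On the left side,

$$\langle g_t+\rho_{t+1},x_{t+1}-x^*\rangle\ge\Phi(x_{t+1})-\Phi^{\rm opt}+D(x^*,x_t)-D_{0,t+1}.$$

Together with (7) for $z=x^*$, this shows that the exact part of the left side is at least

$$\sum_{t<T}\Big[\Phi(x_{t+1})-\Phi^{\rm opt}+D(x^*,x_t)-\frac1{2K}\sum_{\ell\ge1}D(x^*,x_{s_\ell(t+1)})\Big]-4D(x^*,x_0)-6\mathcal D_0,$$

where undefined snapshots are omitted and $U=T$. We bound the negative terms and the errors in turn.

- A point $x_s$ becomes the level-$\ell$ snapshot with probability $2^{-\ell}$, and then remains so for at most $2^\ell$ steps on average. In expectation the snapshot terms are thus covered by the terms $D(x^*,x_t)$.
- Optimality of $x^*$ gives $D(x_0,x^*)\le G$, so $\|g_0-\nabla f(x^*)\|^2\le2LG$. Hence $D(x^*,x_0)\le\langle g_0-\nabla f(x^*),x_0-x^*\rangle\le2^KG$.
- Lemma 2.5 gives $\mathbb E\mathcal D_0\le CK\bar G$.
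- In $\mathbb E\langle\hat u_t-u_t,x_{t+1}-x^*\rangle$, we may replace $x^*$ by $x_s$ for each live error born at time $s$. Apply Lemmas 2.4 and 2.5 with $U=t+1$, giving coefficient zero to errors no longer alive. This bounds the absolute value of the expectation by $C\bar G/C_1$.

Dividing (8) by $T$ and using convexity,

$$\mathbb E\Phi(\bar x)-\Phi^{\rm opt}\le C\bar G\big(C_0^{-1/2}+C_1^{-1}\big)\le\bar G/4 .$$

It remains to count the calls. For $\ell<K$, the expected number of times of level $\ell$ before the first higher level is at most one. The expected number of times of level $K$ is $T2^{-K}$. So there are $O(K)$ Root calls. The second count is (3). Finally, $\Pr[J_t=\ell]=\Pr[J_t\ge\ell+1]$ for $\ell<K$, so the divergences in the Diff calls have expected sum at most $\mathbb E\mathcal D\le CK\bar G$. ∎

## 3 Sampled gradients of smoothed losses

Throughout this section, each $\phi_i$ is 2-smooth and $\sigma$-strongly convex, where $\sigma=\mu/L$. Section 4 arranges this by a proximal step.

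### 3.1 Smoothing and sampling oracles

For $\n>0$ replaced below by the temperature $\nu>0$, define

$$\psi_{i,\nu}(t)=\nu\log\int_{\mathbb R^k}\exp\Big(\frac{\langle y,t\rangle-\phi_i^*(y)}\nu\Big)\,dy,$$

where $\phi_i^*$ is the convex conjugate. Let $\pi_{i,t}$ be the probability density proportional to the integrand.

**Lemma 3.1 (Smoothed losses).** *Omitting the index $i$:*

*(a) The mean of $\pi_t$ is $\nabla\psi_\nu(t)$ and its covariance is $\nu\nabla^2\psi_\nu(t)$. The function $\psi_\nu$ is convex and 2-smooth.*

*(b) The values of $\psi_\nu-\phi$ lie in an interval of length $\frac{k\nu}2\log(2/\sigma)$.*

*(c) Let $H=\nabla^2\psi_1(t)$ and $\varrho=\|H^{1/2}u\|$. Then*
$$\psi_1(t+u)-\psi_1(t)-\langle\nabla\psi_1(t),u\rangle\ge\varrho-\log(1+\varrho).$$
*If $\varrho<1$, then also $(1-\varrho)^2H\preceq\nabla^2\psi_1(t+u)\preceq(1-\varrho)^{-2}H$.*

*(d) In time $\tilde O(1)$ we can sample from $\pi_t$ up to inverse polynomial total variation. In time $\tilde O(1)$ we can also estimate its covariance within a factor $1.1$, with high probability.*

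*Proof.* With $y_t=\nabla\phi(t)$, conjugacy gives

$$\tfrac14\|y-y_t\|^2\le\phi^*(y)-\langle y,t\rangle+\phi(t)\le\tfrac1{2\sigma}\|y-y_t\|^2 .$$

Comparison with Gaussian integrals proves (b). Part (a) follows by differentiating under the integral and applying Fact A.1(i). Third directional derivatives of $\psi_1$ are third central moments, so $\psi_1$ is self-concordant by Fact A.1(ii). Part (c) lists standard consequences of self-concordance [Nes04, §4.1].

For (d), the maximizer defining $\phi^*(y)$ lies within $\|y-y_t\|/\sigma$ of $t$. The ellipsoid method therefore evaluates $\phi^*(y)$ in time polynomial in $k$ and the logarithm of the accuracy. Now apply Fact A.2. ∎

The next two lemmas are proved in Appendix B. For a matrix $B$ made of blocks $B_i\in\mathbb R^{k\times d}$, define the leverage scores

$$\operatorname{lev}_i(B,\Lambda)=\operatorname{tr}B_i(B^\top B+\Lambda I)^{-1}B_i^\top .$$

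**Lemma 3.2 (Sampler).** *There is a data structure for $B$ that is built in time $\tilde O(n+\operatorname{nnz}(B))$ and supports the following adaptively chosen operations.*

- *Replace a block in time $\tilde O(d)$, leaving old versions accessible.*
- *Given $\tilde O(1)$ vectors $z_j$, let $w_i=\sum_j\|B_iz_j\|^2$. Put $p_i=1$ if $w_i\ge1$, and $p_i=1-e^{-w_i}$ otherwise. Return a set containing each $i$ independently with probability $p_i$, in expected time $\tilde O(d(1+\sum_ip_i))$.*

Note that $\frac12\min\{1,w_i\}\le p_i\le\min\{1,w_i\}$.

**Lemma 3.3 (Probes).** *Suppose we have a sampler for $B$, with $B^\top B\preceq4A^\top A$, and let $\Lambda\ge\mu$. In expected time $\tilde O(d(1+N_\Lambda))$ we can compute $\tilde O(1)$ probe vectors $z_j$ such that, with high probability, for all $i$,*

$$\operatorname{lev}_i(B,\Lambda)\le\sum_j\|B_iz_j\|^2\le C\operatorname{lev}_i(B,\Lambda).$$

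Lemma 3.3 calls our algorithm on the *quadratic case*, in which every $\phi_i=\frac12\|\cdot\|^2$. That case uses no probes, so the argument is not circular.

### 3.2 Algorithm

Take $\nu=1$, write $\psi_i=\psi_{i,1}$, and let $f(x)=\sum_i\psi_i(A_ix)+\frac\mu2\|x\|^2$. For a large constant $C_2$, set

$$q=2+\lceil\log_2(nL/\mu)\rceil,\qquad\theta=(C_2\,c\,k\,q^3)^{-2}.$$

Let $\bar y_i(x)$ denote the average of $\lceil1/\theta\rceil$ fresh samples from $\pi_{i,A_ix}$. A record of $x$ is a sampler for the blocks $\bar B_i=\bar H_i^{1/2}A_i$, where $\bar H_i$ approximates $\nabla^2\psi_i(A_ix)$. A Cholesky factor may be used in place of the square root.

> **Algorithm 2: Sampled gradient oracle**
>
> $\mathrm{Root}(x,\Lambda)$: Estimate every $\bar H_i$ and build the sampler. Return $\mu x+\sum_iA_i^\top\bar y_i(x)$.
>
> $\mathrm{Diff}(x',x,\Lambda)$:
> 1. Compute probes for the matrix $\bar B$ in the record of $x'$. In the quadratic case, use none.
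> 2. Query the sampler with the probes and $(x-x')/\sqrt\theta$, obtaining a set $S$. It contains $\mathcal M=\{i:\|\bar B_i(x-x')\|^2\ge\theta\}$.
> 3. For $i\in\mathcal M$, set $Y_i=\bar y_i(x)-\bar y_i(x')$.
> 4. For $i\in S\setminus\mathcal M$, draw $t$ uniformly from the segment $[A_ix',A_ix]$. Draw $y,y'$ independently from $\pi_{i,t}$. Set $Y_i=\frac12\langle y-y',A_i(x-x')\rangle(y-y')$.
> 5. Form the record of $x$ by re-estimating $\bar H_i$ at $x$ for $i\in\mathcal M$.
> 6. Return $\mu(x-x')+\sum_{i\in S}A_i^\top Y_i/p_i$.

**Theorem 3.4 (Sampling as a gradient oracle).** *Algorithm 2 is a gradient oracle for $f$. Root takes time $\tilde O(\operatorname{nnz}(A)+d)$. Diff takes expected time $\tilde O\big(d(1+N_\Lambda+D(x,x'))\big)$.*

Combining this with Theorem 2.3 gives our inner minimizer.

**Corollary 3.5.** *Let $\Phi_\nu(x)=\sum_i\psi_{i,\nu}(A_ix)+\frac\mu2\|x\|^2+r(x)$. From a point of error $\Delta\nu$ we can compute a point of expected error $(\Delta/4+O(K^2\mathcal N))\nu$, in expected time $\tilde O(\mathcal T+d\Delta)$. The algorithm needs to know neither $\Delta$ nor $\mathcal N$.*

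*Proof.* Passing to $\Phi_\nu(\sqrt\nu\,x)/\nu$ reduces to $\nu=1$, up to an additive constant. The losses become $\phi_i(\sqrt\nu\,\cdot)/\nu$, which have the same curvature bounds. Apply Theorems 2.3 and 3.4. ∎

### 3.3 Analysis

The divergence in Lemma 3.1(c) may grow only linearly, so small variance does not suffice for absorption. The next lemma gives a sufficient condition.

**Lemma 3.6 (Absorption).** *Fix $\bar x$ and let $B_i=\nabla^2\psi_i(A_i\bar x)^{1/2}A_i$. Put $l_i=\min\{1,\operatorname{lev}_i(B,\Lambda)\}$. Let $\eta_i\in\mathbb R^k$ be independent with mean zero, and suppose*

$$\mathbb E\|\eta_i\|^2\le a^2,\qquad l_i^{\,q/2-1}\,\mathbb E\|\eta_i\|^q\le a^q .$$

*If $acq\sqrt k$ is below a small absolute constant, then $\zeta=B^\top\eta$ is $\Lambda$-absorbable at $\bar x$. In the quadratic case the second moment condition alone suffices.*

*Proof.* Let $M=B^\top B+\Lambda I$, $P=BM^{-1}B^\top$ and $w=P\eta$. Split $\zeta$ into $\zeta'=B^\top w$ and $\zeta''=\Lambda M^{-1}\zeta$. Both have mean zero. By (2) and $B^\top B\preceq2A^\top A$,

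$$\mathbb E\big[\|w\|^2+\|\zeta''\|^2/\Lambda\big]=\mathbb E\,\eta^\top P\eta\le a^2\operatorname{tr}P\le2N_\Lambda/c^2.\tag{9}$$

In the quadratic case $D(z,\bar x)\ge\frac12\|B(z-\bar x)\|^2$. The supremum in Definition 2.1 is then at most $c^2\|w\|^2/2$, and (9) finishes the proof.

In general, fix a row of $P$ and let $P^{(i)}\in\mathbb R^k$ be its $i$th block. Since $0\preceq P\preceq I$, we have $\sum_i\|P^{(i)}\|^2\le1$ and $\|P^{(i)}\|^2\le l_i$. The corresponding coordinate of $w$ is the sum of the independent variables $X_i=\langle P^{(i)},\eta_i\rangle$. By hypothesis,

$$\sum_i\mathbb EX_i^2\le a^2,\qquad\sum_i\mathbb E|X_i|^q\le a^q .$$

Fact A.3 now gives $(\mathbb E\|w_i\|^q)^{1/q}\le Cq\sqrt k\,a\le1/(4c)$ for every block $w_i$.

Call a block *large* if $c\|w_i\|>\frac12$. By Lemma 3.1(c), with $\varrho_i=\|B_i(z-\bar x)\|$,

$$D(z,\bar x)\ge\sum_i\big(\varrho_i-\log(1+\varrho_i)\big)+\frac\mu2\|z-\bar x\|^2 .$$

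For $0\le b\le\frac12$ and $\varrho\ge0$ we have $b\varrho-\varrho+\log(1+\varrho)\le b^2$. Use this for the blocks that are not large, and use the last term for the large ones. The supremum in Definition 2.1 is then at most

$$c^2\|w\|^2+\frac L{2\mu}\sum_{i\text{ large}}c^2\|w_i\|^2 .$$

Each block contributes at most $2^{q-2}\,\mathbb E(c\|w_i\|)^q\le2^{-q}$ to the expectation of the last sum. So the second term has expectation at most $1$. Combining this with (9) proves the lemma. ∎

*Proof of Theorem 3.4.* **Records.** We claim that every stored $\bar H_i$ is within a factor 2 of the true Hessian at the record's point. A fresh estimate is within a factor $1.1$. In a Diff call, put

$$H_i=\nabla^2\psi_i(A_ix'),\qquad\varrho_i=\|H_i^{1/2}A_i(x-x')\|.$$

If the input record is accurate and $i\notin\mathcal M$, then $\varrho_i^2\le2\theta$. By Lemma 3.1(c), the approximation worsens by at most a factor $(1-\sqrt{2\theta})^{-2}$. Since $1.1(1-\sqrt{2\theta})^{-2K}\le2$, the claim follows by induction. In particular $\bar B^\top\bar B\preceq4A^\top A$.

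**Averages.** By Facts A.1(iii) and A.3, the vector

$$\nabla^2\psi_i(A_ix)^{-1/2}\big(\bar y_i(x)-\nabla\psi_i(A_ix)\big)$$

has $L^q$ norm at most $a:=Cq^2\sqrt{k\theta}$. For large $C_2$, this $a$ is admissible in Lemma 3.6. That proves the guarantee for Root. It also shows that in Diff, the errors of the terms $\bar y_i(x)$ form a vector absorbable at $x$.

**The remaining error.** Condition on the probes. We apply Lemma 3.6 at $x'$. For $i\in\mathcal M$ we have $p_i=1$, and the error of $\bar y_i(x')$ was just bounded.

For $i\notin\mathcal M$, Lemma 3.1(a) shows that $\mathbb EY_i$ is the average Hessian along the segment applied to $A_i(x-x')$. Thus $\mathbb EY_i=\nabla\psi_i(A_ix)-\nabla\psi_i(A_ix')$. Set

$$Z_i=H_i^{-1/2}Y_i,\qquad\eta_i=\mathbf 1[i\in S]\,Z_i/p_i-\mathbb EZ_i .$$

Along the segment the Hessian is at most $2H_i$. Fact A.1(iii) and Cauchy–Schwarz therefore bound the $L^q$ norm of $Z_i$ by $Cq^2\sqrt k\,\varrho_i$.

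By accuracy of the record, $\varrho_i^2\le4\theta p_i$, and $l_i\le8p_i$ whenever probes are used. For $j\in\{2,q\}$ it follows that

$$l_i^{\,j/2-1}\,\mathbb E\|\eta_i\|^j\le(8p_i)^{j/2-1}\cdot2^jp_i^{1-j}\cdot\big(Cq^2\sqrt{k\theta p_i}\big)^j\le a^j,$$

since the powers of $p_i$ cancel. The case $j=2$ does not need the probes. So the remaining error is absorbable at $x'$.

**Time.** We have $\varrho-\log(1+\varrho)\ge\frac14\min\{1,\varrho^2\}$. Lemma 3.1(c) and (2) then give

$$\sum_ip_i\le\frac8\theta D(x,x')+CN_\Lambda .$$

Each sampled block costs $\tilde O(d)$, and Lemma 3.3 bounds the cost of the probes. For Root, note that $\operatorname{nnz}(\bar B)\le k\operatorname{nnz}(A)$. ∎

## 4 Un-regularizing and un-smoothing

Smoothing distorts the objective by about $n\nu$. Halving $\nu$ could therefore leave $\Delta\approx n$, and Corollary 3.5 would cost $nd$. We avoid this by taking smaller steps.

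### 4.1 Algorithm

Keep the assumptions of Section 3, and let

$$\Phi_0(x)=\sum_i\phi_i(A_ix)+\frac\mu2\|x\|^2+r(x),\qquad\omega=nk\log(4/\sigma).$$

To *re-center* means to apply Corollary 3.5 once to $\Phi_\nu+\frac\lambda2\|\cdot\|^2$, treating the added quadratic as part of $r$.

> **Algorithm 3: Un-smoothing**
>
> Input $\xi\in\partial\Phi_0(0)$, a step $\delta\in(0,\frac12]$, and an accuracy $\varepsilon\in(0,1)$. If $\xi=0$, output $0$.
> 1. Set $x=0$, $\nu=\nu_0:=\|\xi\|^2/\mu$, and $\lambda=3L\omega$.
> 2. While $\lambda>\varepsilon\mu$: set $\lambda\leftarrow(1-\delta)\lambda$ and re-center $x$.
> 3. While $C_3(\omega+K^2L/\mu)\,\nu>\varepsilon\nu_0$: set $\nu\leftarrow\nu/(1+\delta)$ and re-center $x$.
>
> Output $x$. Here $C_3$ is a large constant.

**Theorem 4.1.** *For inverse polynomial $\varepsilon$, Algorithm 3 outputs $x$ with $\mathbb E\Phi_0(x)-\Phi_0^{\rm opt}\le\varepsilon\|\xi\|^2/\mu$, in expected time $\tilde O(\mathcal T/\delta+nd\delta)$.*

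Theorem 1.1 follows by using Algorithm 3 inside the approximate proximal point algorithm of [FGKS15].

### 4.2 Analysis

For fixed $x$, let $\Delta(\nu,\lambda)$ be the error of $x$ for $\Phi_\nu+\frac\lambda2\|\cdot\|^2$, divided by $\nu$. By strong convexity and Lemma 3.1(b),

$$\Phi_{\nu_0}(0)-\Phi_{\nu_0}^{\rm opt}\le\tfrac12\nu_0+\tfrac12\omega\nu_0\le\omega\nu_0.\tag{10}$$

**Lemma 4.2 (Error after a parameter change).** *Each parameter change in Algorithm 3 increases $\Delta$ to at most $2\Delta+4\omega\delta^2$.*

*Proof.* In both cases we bound a symmetric second difference of $\Delta$ by $4\omega\delta^2$. This suffices, because $\Delta$ is nonnegative at the reflected parameter value.

**Changing $\lambda$.** Let $z$ minimize $\Phi_{\nu_0}+\frac\lambda2\|\cdot\|^2$, and let $\alpha(\lambda)$ be the minimum value. By (10), $\frac\lambda2\|z\|^2\le\omega\nu_0$. Strong convexity gives

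$$\begin{aligned}\alpha((1\pm\delta)\lambda)&\ge\alpha(\lambda)+\min_h\Big\{\frac\lambda2\|h\|^2\pm\frac{\delta\lambda}2\|z+h\|^2\Big\}\\&=\alpha(\lambda)\pm\frac{\delta\lambda}2\|z\|^2-\frac{\delta^2\lambda\|z\|^2}{2(1\pm\delta)}.\end{aligned}$$

The objective at $x$ is affine in $\lambda$. So the second difference of $\Delta$ is at most $\frac32\delta^2\lambda\|z\|^2/\nu_0\le3\omega\delta^2$.

**Changing $\nu$.** Put $\beta=1/\nu$ and $\tilde r=r+\frac{\mu+\lambda}2\|\cdot\|^2$. The objective at $x$, divided by $\nu$, equals $h(\beta x,\beta)$, where

$$h(z,\beta)=\sum_i\log\int e^{\langle y,A_iz\rangle-\beta\phi_i^*(y)}\,dy+\beta\,\tilde r(z/\beta).$$

This function is jointly convex, by Hölder's inequality and convexity of the perspective. Hence $\beta\mapsto\min_zh(z,\beta)$ is convex, and subtracting it cannot increase a second difference.

On the other hand, Fact A.1(iv) gives

$$\frac{d^2}{d\beta^2}h(\beta x,\beta)=\sum_i\operatorname{Var}_{y\sim\pi_{i,A_ix}}\big[\phi_i^*(y)-\langle y,A_ix\rangle\big]\le\frac{nk}{\beta^2}.$$

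The second difference of $\Delta$ at the points $(1\pm\delta)\beta$ is therefore at most $nk\delta^2/(1-\delta)^2\le4\omega\delta^2$. ∎

*Proof of Theorem 4.1.* We first check that initially $\Delta\le1$. The function $\sum_i(\psi_{i,\nu_0}-\phi_i)(A_ix)$ has an $L$-Lipschitz gradient, and its values vary by at most $\omega\nu_0$. Its gradient thus has squared norm at most $2L\omega\nu_0$. So $\Phi_{\nu_0}$ has a subgradient at $0$ of squared norm at most $2\mu\nu_0+4L\omega\nu_0\le6L\omega\nu_0$. With $\lambda=3L\omega$, strong convexity gives $\Delta\le1$.

By Lemma 4.2 and Corollary 3.5, each stage maps $\mathbb E\Delta$ to at most $\frac12\mathbb E\Delta+\omega\delta^2+O(K^2\mathcal N)$. Hence $\mathbb E\Delta=O(\omega\delta^2+K^2\mathcal N)$ throughout. There are $\tilde O(1/\delta)$ stages, each with expected time $\tilde O(\mathcal T+nd\delta^2)$.

The minimizer $x^*$ of $\Phi_0$ satisfies $\|x^*\|^2\le\nu_0/\mu$, and $\mathcal N\le L/\mu$. At termination, Lemma 3.1(b) gives

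$$\mathbb E\Phi_0(x)-\Phi_0^{\rm opt}\le\nu(\mathbb E\Delta+\omega)+\frac\lambda2\|x^*\|^2\le\varepsilon\nu_0.\qquad∎$$

*Proof of Theorem 1.1.* We describe one round, starting from a point $x$ with error $E=F(x)-F^{\rm opt}$. Let $f_0=F-r$ denote the sum of the losses.

Take a proximal gradient step of size $1/L$ from $x$, arriving at $x_+$. Then $F(x_+)\le F(x)-\frac L2\|x-x_+\|^2$. Moreover,

$$\xi=L(x-x_+)+\nabla f_0(x_+)-\nabla f_0(x)$$

lies in $\partial F(x_+)$ and satisfies $\|\xi\|^2\le4L^2\|x-x_+\|^2\le8LE$.

Translate so that $x_+=0$, and define

$$\Phi_0(z)=F(z)+\frac\sigma2\|Az\|^2+\frac\mu2\|z\|^2 .$$

Its losses $\phi_i+\frac\sigma2\|\cdot\|^2$ meet the assumptions of Section 3, and $\xi\in\partial\Phi_0(0)$. Also $F\le\Phi_0\le F+\mu\|\cdot\|^2$.

The lemma on the relationship between minima in [FGKS15, §2.3] states that

$$\min_z\Big\{F(z)+\frac\lambda2\|z\|^2\Big\}-F^{\rm opt}\le\frac\lambda{\lambda+\mu}\big(F(0)-F^{\rm opt}\big).$$

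With $\lambda=2\mu$, it gives $\Phi_0^{\rm opt}-F^{\rm opt}\le\frac23E$.

Run Algorithm 3 with $\varepsilon=\mu/(480L)$ and $\delta=\min\{\frac12,\sqrt{\mathcal T/(nd)}\}$. Stop it at ten times its expected time bound, which is $\tilde O(\mathcal T+\sqrt{nd\,\mathcal T})$. Each of the following has probability at most $1/10$:

- the execution departs from the ideal one;
- the ideal execution exceeds the time limit;
- its error for $\Phi_0$ exceeds $E/6$.

Otherwise the output has error at most $\frac56E$ for $F$. Keep the better of this output and $x$. The expected error shrinks by a constant factor, so $O(\log(1/\epsilon))$ rounds suffice. ∎

## 5 Practical concerns

**Remaining gaps.** We do not reach the least-squares bound $\tilde O(\mathcal T)$ on sparse data, and we prove no lower bound. The factor $d$ in the cost $d\Delta$ is the price of reading a dense sketch. When $\kappa<d/s$, sparse implementations of earlier accelerated methods remain faster. When $\mathcal N$ is very large, interior point methods are faster where they apply.

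**Hidden factors.** We have not optimized the powers of $k$ and of the logarithms, which include the cost of a general log-concave sampler. The guarantees are for real arithmetic, and we have not implemented the algorithm.

## A Technical facts

**Fact A.1.** Let $y$ have density proportional to $e^{-V}$ on $\mathbb R^k$, with $V$ convex. Let $X=\langle u,y-\mathbb Ey\rangle$ for any $u$.

1. (i) If $V$ is $\alpha$-strongly convex, then $\operatorname{Cov}(y)\preceq I/\alpha$ [BL76].
2. (ii) $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [BE15].
3. (iii) $(\mathbb E|X|^q)^{1/q}\le Cq(\mathbb EX^2)^{1/2}$ for $q\ge2$ [LV07].
4. (iv) $\operatorname{Var}V(y)\le k$ [FMW16].

**Fact A.2** [LV06, LV07]. Suppose also that $V$ is $\alpha$-strongly convex and $\alpha'$-smooth, with known minimizer. Using values of $V$, one can sample within total variation $\eta$ in time $\operatorname{poly}(k,\log(\alpha'/(\alpha\eta)))$. In such time one can also estimate the covariance within a factor $1.1$, with probability $1-\eta$. Values with inverse polynomial additive error suffice; see also [BLNR15].

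**Fact A.3 (Rosenthal's inequality).** For independent mean-zero $X_i$ and $q\ge2$,

$$\Big(\mathbb E\Big|\sum_iX_i\Big|^q\Big)^{1/q}\le Cq\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|X_i|^q\Big)^{1/q}\Big].$$

**Fact A.4 (Leverage sampling, from [Tro12]).** Keep each block of $B$ independently with probability $p_i\ge\min\{1,C\log(d/\eta)\operatorname{lev}_i(B,\lambda)\}$, and scale it by $p_i^{-1/2}$. With probability $1-\eta$, the resulting matrix $\tilde B$ satisfies

$$\pm(\tilde B^\top\tilde B-B^\top B)\preceq\tfrac14(B^\top B+\lambda I).$$

## B Sampling without a pass over the data

### B.1 The sampler

*Proof of Lemma 3.2.* Place the blocks at the leaves of a binary tree of height $h=O(\log 2n)$. Draw a Johnson–Lindenstrauss matrix $\Pi=(\Pi_1,\dots,\Pi_n)$ with $\tilde O(1)$ rows. At each node $v$, store $\sum_{i\text{ below }v}\Pi_iB_i$ in sparse form.

Each layer has size $\tilde O(n+\operatorname{nnz}(B))$, which gives the build time. A replacement copies one root-to-leaf path, in time $\tilde O(d)$.

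For a query, let $Q_v=\sum_{i\text{ below }v}w_i$. The sketch at $v$ gives an estimate of $Q_v$ in time $\tilde O(d)$. At leaves we compute $Q_v$ exactly. Suppose all estimates are within a factor $1+1/h$. Multiply the estimate at height $j$ by $(1+1/h)^{2j}$, obtaining $\hat Q_v$. Then $Q_v\le\hat Q_v\le CQ_v$, and $\hat Q_v$ is at least the sum of its children's values.

The query proceeds as follows.

1. Explore from the root all nodes with $\hat Q_v\ge1$, and report the leaves among them.
2. At each maximal node with $\hat Q_v<1$, create $\operatorname{Poisson}(\hat Q_v)$ tokens.
3. Move each token from a node $v$ to its child $v'$ with probability $\hat Q_{v'}/\hat Q_v$, discarding it with the remaining probability. Report the leaves that tokens reach.

Every leaf with $w_i\ge1$ is reported in the first step. By Poisson thinning, the other leaves receive independent $\operatorname{Poisson}(w_i)$ numbers of tokens. So the output has the required distribution.

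A node with $\hat Q_v\ge1$ has $\sum_{i\text{ below }v}p_i\ge1/C$. Each layer therefore contains $O(\sum_ip_i)$ such nodes. This gives the query time.

It remains to justify accuracy under adaptive use. Fix $\Pi$. Until an estimate is inaccurate, the answers have exactly the stated distribution, which does not depend on $\Pi$. So the probability of an inaccuracy within the first $R$ operations equals the probability that $\Pi$ is inaccurate on the first $R$ operations of an *independent* ideal execution. The Johnson–Lindenstrauss lemma and a union bound over nodes and queries make this inverse polynomially small. ∎

### B.2 The probes

*Proof of Lemma 3.3.* Let $\lambda$ run downward through the values $2^j\Lambda$, from the first one that is at least $2L$ to $\Lambda$ itself. We maintain an explicit matrix $\tilde B$ such that

$$\tilde M=\tilde B^\top\tilde B+\lambda I$$

is within a factor 2 of $B^\top B+\lambda I$. Initially $\tilde B=0$ works.

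At each value of $\lambda$, draw $\xi\sim N(0,\tilde M)$ as $\tilde B^\top g+\sqrt\lambda\,g'$, with $g,g'$ standard Gaussian. Then $\tilde M^{-1}\xi$ has distribution $N(0,\tilde M^{-1})$, and it minimizes

$$\tfrac12\|\tilde Bz\|^2+\tfrac\lambda2\|z\|^2-\langle\xi,z\rangle .$$

This is the quadratic case of Theorem 4.1, with data $\tilde B$ and strong convexity $\lambda$. We use $\delta=\frac12$. Since $\mathbb E\|\xi\|^2/\lambda$ is polynomially bounded, Markov's inequality gives a solution within $\frac1{10}$ in the $\tilde M$-norm, with high probability. If $\tilde B$ has $\tilde n$ blocks, the expected time is

$$\tilde O\big(d\,(1+\tilde n+N_\lambda(\tilde B^\top\tilde B))\big).\tag{11}$$

Repeat this $\tilde O(1)$ times. For every row $b$ of $B$, Gaussian concentration puts the root mean square of $\langle b,\tilde M^{-1}\xi\rangle$ within a factor 2 of $\|b\|_{\tilde M^{-1}}$. Inexact solving changes it by at most $\frac1{10}\|b\|_{\tilde M^{-1}}$. After rescaling, the solutions are thus valid probes at $\lambda$.

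To continue, query the sampler with these probes multiplied by a logarithmic factor. Let the new $\tilde B$ consist of the returned blocks, scaled by $p_i^{-1/2}$. By Fact A.4, the invariant holds at $\lambda/2$.

By (2), the expected number of blocks is $\tilde O(N_\Lambda)$. Also $\mathbb E\tilde B^\top\tilde B=B^\top B$, so concavity gives $\mathbb EN_{\lambda/2}(\tilde B^\top\tilde B)\le4N_\Lambda$. Summing (11) over the $\tilde O(1)$ values of $\lambda$ proves the lemma. ∎
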